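# Sharp Thresholds for Separating and Learning Induced-Path Halfspaces in Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A monophonic halfspace of a graph is a vertex set such that it and its complement are closed under induced paths. Bressan, Chepoi, Esposito, and Thiessen showed that halfspace separation and empirical risk minimization (ERM) take polynomial time for these sets. We determine how far their results extend when closure is required only for induced paths of length at most $k$. On graphs of radius at most $r$, separation is NP-hard if $k\le r$, ERM is NP-hard if $k<2r$, and each is polynomial otherwise. On graphs of diameter at most $D$, the threshold for ERM is $k=D\pm O(1)$. For separation it is $k=\frac23D\pm O(1)$: the problem is NP-hard below this value and quasi-polynomial above it. On $n$-vertex graphs, separation takes time $2^{O(n/k)}\mathrm{poly}(n)$, whereas ERM is W[1]-hard in the parameter $n/k$.

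## 1 Introduction

Convexity provides hypothesis spaces for classifying the vertices of a graph. One fixes a family of paths and calls a set convex if it contains every such path between two of its vertices. The hypotheses are the *halfspaces*, that is, the convex sets with convex complement. Shortest paths give *geodesic* halfspaces, for which finding a consistent hypothesis is NP-hard (Seiffarth et al., 2023). Induced paths give *monophonic* halfspaces (m-halfspaces). For these, Bressan et al. (2025) obtain polynomial-time separation and ERM, and an online mistake bound of $O(d+\log n)$, where $d$ is the VC-dimension.

Closure under all induced paths is a strong assumption, since an induced path between two nearby vertices can cross most of the graph. We ask how much of it these guarantees need. Following Gutierrez et al. (2023), call a set *$k$-convex* if it contains every induced path of length at most $k$ between two of its vertices. Let $\mathcal H_k(G)$ be the set of the corresponding *$k$-halfspaces*. As $k$ grows, $\mathcal H_k(G)$ decreases to the set $\mathcal H_m(G)$ of m-halfspaces. We locate the values of $k$ at which the guarantees begin to hold.

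### 1.1 Contributions

Throughout, $k\ge4$. The lower bounds in the first two rows hold for every fixed $k$. All algorithms take $k$ as part of the input.

| | Halfspace separation | ERM |
|---|---|---|
| radius $\le r$ | NP-hard if $k\le r$; polynomial if $k>r$ | NP-hard if $k<2r$; polynomial if $k\ge2r$ |
| diameter $\le D$ | NP-hard if $D\ge\frac32k+2$; time $n^{O(\log n)}$ if $D\le\frac32k-6$ | NP-hard if $D\ge k+2$; polynomial if $D<k$ |
| $n$ vertices | NP-hard even if $k\ge n^{1-\varepsilon}$; time $2^{O(n/k)}\mathrm{poly}(n)$ | W[1]-hard in $n/k$; time $n^{O(n/k)}$ |

**Lower bounds for halfspace separation** (Section 4). We encode circuits in graphs of radius at most $k$, and in graphs of diameter at most $\frac32k+2$, see Theorem 7. The first construction remains hard if the halfspace must also be geodesic. Theorem 9 shows that its radius is optimal.

**The threshold at two thirds of the diameter** (Section 5). Our most technical result, Theorem 13, shows that the factor $\frac32$ in the second construction is optimal unless NP has quasi-polynomial algorithms.

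**Lower bounds for learning** (Sections 6 and 7). On all three scales, ERM needs longer paths than separation, see Theorem 17. The mistake bound $O(d+\log n)$ extends to $k=\Omega(n)$, and fails unconditionally when $k\to\infty$ and $k=o(n)$, see Theorem 19.

### 1.2 Discussion and related work

Polynomial-time separation by m-halfspaces was found independently by Bressan et al. (2024), Chepoi (2024), and Elaroussi et al. (2024). The last of these papers suggests studying the problem in other graph convexities. Nair (2026) solves the geodesic problem on several metric graph classes. For $k=2$, hardness follows from the connection with matching cuts observed by González et al. (2020), and matching cuts have known radius and diameter dichotomies (see Lucke et al., 2023). For larger $k$, earlier work treats convex geometries (Gutierrez et al., 2023) and hull games (Costa et al., 2026). We know of no earlier results on $k$-halfspaces for $k\ge4$.

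Several ingredients are borrowed. Our algorithms call the separation algorithm for m-halfspaces, and Lemma 4 is a coarse counterpart of the cell decomposition of Bressan et al. (2025). Rigid copies of $K_{2,3}$ are standard in reductions for matching cuts. The translation of two-variable inequalities into 2-SAT follows Hochbaum et al. (1993). The halving argument in Section 5.1 is the usual one for dominating a tournament, and resembles the clique versus stable set protocol of Yannakakis (1991). The ERM reductions pass through scattered sets and encode values by path lengths, in the manner of Katsikarelis et al. (2022).

We leave open whether Theorem 13 can be made polynomial, as well as the additive gaps in the second row of the table. Our ERM lower bounds use disconnected halfspaces. If geodesic convexity is also imposed, both problems have radius threshold $k=r$, see Corollary 12.

## 2 Preliminaries

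**Graphs.** Input graphs $G=(V,E)$ are finite, simple, and connected, and $n=|V|$. We write $u\simeq v$ if $u$ and $v$ are equal or adjacent. The distance between vertices or sets is $d(\cdot,\cdot)$, and $N_r[X]=\{v:d(v,X)\le r\}$. Let $X^c=V\setminus X$, and let $\partial X$ be the set of vertices of $X$ with a neighbor in $X^c$. The *border* of $X$ is $\mathrm{bd}(X)=\partial X\cup\partial X^c$. An edge is *inside* $X$ if both its ends belong to $X$. When a set $H$ is fixed, its vertices are *positive*, the others are *negative*, and the edges between the two sides are *cut edges*.

**Hypothesis spaces.** A sample is a pair of disjoint nonempty sets $A,B\subseteq V$. A set $H$ *separates* it if $A\subseteq H\subseteq B^c$. The separation problem asks for such an $H\in\mathcal H_k(G)$. ERM asks for an $H\in\mathcal H_k(G)$ minimizing the number of errors $|A\setminus H|+|B\cap H|$. We assume $k\le n$, since larger values give the same class.

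**Monophonic convexity.** We use the following known results.

**Lemma 1.** *Let $G$ be a connected graph.*

1. *Every m-convex set is connected, and $H\in\mathcal H_m(G)$ if and only if $\partial H$ and $\partial H^c$ are cliques (Duchet, 1988; Bressan et al., 2024).*
2. *Separation and ERM over $\mathcal H_m(G)$ take polynomial time (Bressan et al., 2025).*

**Parity systems.** A *parity system* is a set of constraints $x_u=x_v$ and $x_u\ne x_v$ on Boolean variables indexed by $V$. We identify its solutions with subsets of $V$. All solutions arise from any one of them by independently flipping the components of the constraint graph. Hence one can compute in polynomial time the equalities forced by the system, and a solution with fewest errors on a given sample.

## 3 The structure of $k$-halfspaces

This section shows that the cut of a $k$-halfspace consists of distant pieces, each of which looks like the cut of an m-halfspace. Say that sets $W_1,\dots,W_q\subseteq V$ *support* $H$ if

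- every cut edge is inside some $W_i$;
- $W_i\cap H$ and $W_i\setminus H$ are cliques for every $i$;
- $d(W_i,W_j)\ge k-1$ for $i\ne j$.

**Theorem 2 (Interface decomposition).** *Every supported set is a $k$-halfspace. Conversely, the cut edges of a $k$-halfspace $H$ can be partitioned into classes whose sets of endpoints support $H$.*

We call these sets of endpoints the *interfaces* of $H$. Each is connected and has diameter at most 2.

*Proof.* Let $H$ be supported. Suppose an induced path of length at most $k$ has both ends on one side and visits the other. It has a subpath $(a,b,\dots,b',a')$ with only $a$ and $a'$ on the first side. Since $d(b,b')\le k-2$, the cut edges $ab$ and $a'b'$ are inside the same $W_i$. Then $aa'$ is a chord, a contradiction.

Now let $H\in\mathcal H_k(G)$, and let $ab,a'b'$ be cut edges with $a,a'$ on the same side. Then:

$(*)$ if a path of length at most $k-2$ joins $a$ to $a'$ within their side, then $b\simeq b'$.

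Otherwise, extending this path by $b$ and $b'$ and shortcutting it would give an induced $(b,b')$-path that violates $k$-convexity.

Call the two edges equivalent if $a\simeq a'$. By $(*)$ this holds exactly when $b\simeq b'$, and the relation is transitive because $k-2\ge2$. The endpoint sets of its classes satisfy the first two conditions, and they are pairwise disjoint. Take a shortest path among those joining two different endpoint sets. It has no cut edge, since otherwise a proper subpath would also join two different sets. By $(*)$ its length is at least $k-1$. ∎

The proof also shows that $(*)$ characterizes $k$-halfspaces. Thus membership in $\mathcal H_k(G)$ can be tested in polynomial time.

**Proposition 3.** *A $k$-halfspace has at most $2n/k$ interfaces. If $k>\operatorname{diam}(G)$ or $k\ge2\operatorname{rad}(G)$, then $\mathcal H_k(G)=\mathcal H_m(G)$.*

*Proof.* A $k$-halfspace with at most one interface is an m-halfspace. So let $H$ have two interfaces $W\ne W'$. The balls of radius $\lfloor k/2\rfloor-1$ around the interfaces are disjoint and have at least $k/2$ vertices each. This proves the first claim.

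A path that ends in one interface and contains a cut edge of another has length at least $k$. Applying this to a shortest path from $W\cap H$ to $W'\setminus H$ gives $\operatorname{diam}(G)\ge k$.

Finally, suppose a vertex $p$ has eccentricity $r\le k/2$. A shortest path from $p$ to a vertex of $W$ with the opposite label has a cut edge, which must belong to $W$. Hence $d(p,W)\le r-1$, and likewise for $W'$. Then $d(W,W')\le k-2$, a contradiction. ∎

### 3.1 Listing the possible interfaces

Two sets $S,S'$ *cross* if $S\cap S'$, $S\setminus S'$, $S'\setminus S$, and $(S\cup S')^c$ are all nonempty.

**Lemma 4.** *Let $(A,B)$ be a sample in a connected graph.*

1. *Crossing m-halfspaces have the same border.*
2. *All inclusion-minimal m-halfspaces separating $(A,B)$ have the same border.*
3. *A maximal chain of separating m-halfspaces can be computed in polynomial time. Every separating m-halfspace has the same border as some member of this chain.*

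*Proof.* Let $S,S'$ cross. By symmetry and complementation, it suffices to show that every $u\in\partial S\cap S'$ belongs to $\partial S'$. The complement of $S'$ is connected and meets both $S$ and $S^c$, so it contains some $v\in\partial S$. Since $\partial S$ is a clique, $u$ is adjacent to $v$. This proves (1).

Two incomparable separating sets cross, because both contain $A$ and avoid $B$. This gives (2) and the last sentence of (3).

To build the chain, insert sets for as long as possible. A set strictly between $S\subset S'$ is found by separating $(S\cup\{u\},\,S'^c\cup\{v\})$ for all distinct $u,v\in S'\setminus S$. At the two ends of the chain, use the samples $(A,S^c\cup\{v\})$ and $(S\cup\{u\},B)$. ∎

**Lemma 5.** *One can compute in polynomial time a family $\mathcal W$ of at most $n^3$ connected sets of diameter at most 2 that contains every interface of every $k$-halfspace.*

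*Proof.* Let $ab$ be a cut edge of an interface $W$ of $H$, with $a\in H$. The set $X=N_1[\{a,b\}]$ contains $W$ and meets no other interface. So $H\cap X$ is an m-halfspace of $G[X]$ with border $W$. It suffices to collect, for every edge $ab$, the borders in a maximal chain for $(\{a\},\{b\})$ in $G[X]$. ∎

**Lemma 6.** *Let $W_1,\dots,W_q$ have pairwise distances at least $k-1$. One can write down a parity system whose solutions are $k$-halfspaces and include every $k$-halfspace with these interfaces.*

*Proof.* Require $x_u=x_v$ for each edge $uv$ that is inside no $W_i$. Require $x_u\ne x_v$ for distinct nonadjacent $u,v$ in the same $W_i$. The solutions are exactly the sets supported by $W_1,\dots,W_q$. ∎

## 4 Halfspace separation

We first prove the lower bounds, and then match them in terms of the radius and of $n/k$.

**Theorem 7 (Hardness of separation).** *Given $k\ge4$ and a circuit with $M$ gates, one can construct in time $\mathrm{poly}(k,M)$ graphs $G_1,G_2$ with samples such that:*

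1. *both graphs have between $k$ and $O(kM)$ vertices;*
2. *$\operatorname{rad}(G_1)\le k$ and $\operatorname{diam}(G_2)\le\frac32k+2$;*
3. *if the circuit is satisfiable, each sample is separated by a $k$-halfspace, which in $G_1$ is also geodesic;*
4. *otherwise, neither sample is separated even by a $2$-halfspace.*

**Corollary 8.** *Fix $\varepsilon>0$. Separation is NP-hard on instances with $k\ge n^{1-\varepsilon}$. A polynomial algorithm for instances with $k\ge n/(\log n)^{1+\varepsilon}$ would solve 3-SAT with $M$ clauses in time $2^{O(M^{1/(1+\varepsilon)})}$.*

To see this, write $n\le CkM$. Take $k=\lceil(CM)^{1/\varepsilon}\rceil$ for the first claim, and $\log_2k=\lceil(CM)^{1/(1+\varepsilon)}\rceil$ for the second. Such a running time contradicts the Satisfiability Hypothesis of Stearns and Hunt (1990); see MIT Hardness Group et al. (2026) for its role after the refutation of ETH. By Theorem 9 below, $k=\Omega(n/\log n)$ does allow polynomial time.

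### 4.1 Proof of Theorem 7

Assume the circuit has binary AND gates and NOT gates. Its *variables* are its inputs, its gate outputs, and the constants $\mathbf 0$ and $\mathbf 1$. Each variable $x$ receives a vertex $c_x$, its *hub*. Each gate receives a *junction*, a small graph on new vertices called *tips*, each of which represents a variable.

- For $y=x\wedge z$, the junction is a star with center $y$ and leaves $x,z,\mathbf 0$.
- For $y=\neg x$, the junction is the 4-cycle $(\mathbf 0,x,\mathbf 1,y)$.

Every tip is joined to the hub of its variable by its own *wire* of length $\ell\ge2$. A wire has layers $0,\dots,\ell$, with all edges between consecutive layers. Layer $0$ is the hub, layer $\ell$ is the tip, and each inner layer is an independent set of size 3.

There is one further junction $J_0$.

- In $G_1$, we take $\ell=k-1$, and $J_0$ is a clique on the hubs.
- In $G_2$, we take $\ell=\lfloor k/2\rfloor$, and $J_0$ is a clique on new tips, one for each variable, each with its wire.

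The sample is $A=\{c_{\mathbf 1},c_{\mathrm{out}}\}$ and $B=\{c_{\mathbf 0}\}$, where out is the output variable. Claim (1) is immediate.

*Claim (2).* In $G_1$ every hub has eccentricity at most $\ell+1=k$. In $G_2$, let $u$ lie on a wire from $c_x$ to a junction $J$, and let $v$ lie on a wire from $c_y$ to $J'$. Every junction has a tip of $\mathbf 0$. So $u$ and $v$ lie on a closed walk
$$c_x\to J\to c_{\mathbf 0}\to J'\to c_y\to J_0\to c_x$$
that uses six wires and at most five junction edges. Hence $d(u,v)\le3\ell+2$.

*Claim (3).* Take a satisfying assignment, and label every hub and wire by the value of its variable. All cut edges are then inside junctions. A star has at most one cut edge, a 4-cycle has two opposite ones, and $J_0$ is a clique. So in each junction the ends of the cut edges form a clique on each side. Distinct junctions are at distance at least $k-1$, and Theorem 2 applies.

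Suppose that a shortest path of $G_1$ leaves a side and returns. It has a subpath $(a,b,\dots,b',a')$, where $ab,a'b'$ are cut edges, $a,a'$ are on the same side, and $d(a,a')=d(b,b')+2$. Since $a\not\simeq a'$, the two edges lie in different junctions. But the distances between vertices of two given junctions lie all in $\{\ell,\ell+1\}$ or all in $\{2\ell,2\ell+1\}$, a contradiction.

*Claim (4).* In a 2-halfspace, two nonadjacent vertices with the same label pass it to all their common neighbors. In an inner layer of a wire, two vertices share a label. They pass it to both neighboring layers, which pass it to the third vertex. Hence wires are monochromatic, and a separating 2-halfspace assigns a value to every variable. The center of a star takes the majority label of its leaves, so $y=x\wedge z$. In a 4-cycle, $x=y$ would force $\mathbf 0=\mathbf 1$, so $y=\neg x$. The assignment therefore satisfies the circuit. ∎

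### 4.2 Matching algorithms

**Theorem 9 (Separation by $k$-halfspaces).** *Separation takes polynomial time if $k>\operatorname{rad}(G)$, and time $2^{O(n/k)}\mathrm{poly}(n)$ on every graph.*

The proof uses two subroutines, which are needed again in Section 5. From now on, to *guess* an object is to try all possibilities for it. Every output is verified, so wrong guesses do no harm.

**Lemma 10.** *Suppose $(A,B)$ is separated by some $H\in\mathcal H_k(G)$ such that every component of $G[H^c]$ is an m-halfspace. Then a separating $k$-halfspace can be found in polynomial time.*

*Proof.* Maintain a partition of $B$, initially into singletons. For each block $\Gamma$, use Lemma 4 to compute a minimal m-halfspace $S_\Gamma$ containing $\Gamma$ and avoiding $A$. While two of the borders $\mathrm{bd}(S_\Gamma)$ are at distance at most $k-2$, merge the two blocks.

Each block stays within one component of $G[H^c]$, so $S_\Gamma$ always exists. Indeed, if $\Gamma$ lies in the component $K$, then $K$ contains a minimal m-halfspace separating $(\Gamma,A)$. By Lemma 4(2), $\mathrm{bd}(S_\Gamma)\subseteq N_1[K]$. Distinct components of a $k$-convex set are at distance at least $k+1$. Hence blocks in distinct components are never merged.

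At the end, the borders have pairwise distances at least $k-1$, so no two sets $S_\Gamma$ cross. As they all avoid $A$, any two are nested or disjoint. The maximal ones are also nonadjacent, because their borders are disjoint. Their borders therefore support their union, and we return its complement. ∎

A *frame* for $(A,B)$ is a family of disjoint connected sets $V_1,\dots,V_q$ such that $A\cup B$ contains every $\partial V_i$ and every vertex outside $\bigcup_iV_i$. A $k$-halfspace *fits* the frame if each of its interfaces is contained in some $V_i$, and no $V_i$ contains two of them.

**Lemma 11.** *Given a frame for $(A,B)$ that some separating $k$-halfspace fits, a separating $k$-halfspace can be found in polynomial time.*

*Proof.* Let $H$ be the fitting halfspace. An edge that is inside no $V_i$ has both ends in $A\cup B$, and their labels agree because it is not a cut edge of $H$. If $V_i$ misses $A$ or $B$, give it a constant label consistent with the sample.

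For every remaining $i$, compute a maximal chain for $(A\cap V_i,B\cap V_i)$ in $G_i=G[V_i]$. Borders of its members are taken in $G_i$. We seek one member $S_i$ of each chain such that
$$d(\mathrm{bd}(S_i),\mathrm{bd}(S_j))\ge k-1\qquad\text{for all }i\ne j.\tag{1}$$
By Theorem 2, any such choice completes the labeling to a separating $k$-halfspace. A choice exists by Lemma 4(3), since $H\cap V_i$ is an m-halfspace of $G_i$ whose border is an interface of $H$.

For $x\in\partial V_i$, let $\rho_x(S)$ be the distance in $G_i$ from $x$ to $\mathrm{bd}(S)$. If $x\in A$, then $\rho_x(S)=d_{G_i}(x,V_i\setminus S)-1$, which is nondecreasing along the chain. If $x\in B$, it is nonincreasing. Splitting a path where it first leaves $V_i$ and last enters $V_j$ shows that (1) is equivalent to
$$\rho_x(S_i)+d(x,y)+\rho_y(S_j)\ge k-1\qquad\text{for all }i\ne j,\ x\in\partial V_i,\ y\in\partial V_j.$$
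Each inequality is the conjunction of the clauses "$\rho_x(S_i)>s$ or $\rho_y(S_j)>s'$" over integers $s,s'\ge0$ with $s+d(x,y)+s'\le k-2$.

Introduce Boolean variables "$S_i$ has position at least $t$ in its chain", with the implications between them. By monotonicity, each half of a clause is a literal or a constant. We obtain a 2-SAT formula of polynomial size. ∎

*Proof of Theorem 9.* Let $H$ be a separating $k$-halfspace.

Suppose first that a vertex $p$ has eccentricity $r<k$. By exchanging $A$ and $B$ if needed, assume $p\in H$. For each negative $v$, fix a shortest $(p,v)$-path. By $k$-convexity it has exactly one cut edge $e_v=a_vb_v$, with $a_v\in H$.

Two cut edges $ab,a'b'$ with $d(a,a')+d(b,b')\le2r-1$ belong to the same interface, because $2r-1<2(k-1)$. If $u,v$ are adjacent negative vertices, then
$$d(a_u,a_v)+d(b_u,b_v)\le(d(p,u)-1)+(d(p,v)-1)+1\le2r-1.$$
If $av$ is a cut edge with $v$ negative, then
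$$d(a,a_v)+d(v,b_v)\le d(p,a)+d(p,v)-1\le2r-1.$$
Thus all edges leaving a component of $G[H^c]$ belong to one interface. By Lemma 1, the component is an m-halfspace, and Lemma 10 applies.

For the second bound, use exhaustive search if $k<20$. Otherwise let $s=\lfloor k/20\rfloor$, and compute a maximal set $Z$ of vertices at pairwise distances greater than $s$. The balls of radius $\lfloor s/2\rfloor$ around them are disjoint, so $|Z|=O(n/k)$.

Every interface $W_i$ is within distance $s$ of some $z_i\in Z$. Guess the set of these $z_i$, and put $X_i=N_{s+2}[z_i]\supseteq W_i$. For $i\ne j$,
$$d(X_i,X_j)\ge k-1-2(2s+2)\ge k/2+1.$$
Call a component of $G-\bigcup_iX_i$ *large* if it is adjacent to two of the $X_i$. Such a component has at least $k/2$ vertices, so there are at most $2n/k$ of them. Each is monochromatic together with its neighbors. Guess these labels and add them to the sample. Let $V_i$ consist of $X_i$ and its adjacent components that are not large. Then $H$ fits the frame $(V_i)$, and Lemma 11 applies. ∎

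Both sides of a geodesic halfspace are connected. The first part of this proof, together with Theorem 7, therefore gives the following.

**Corollary 12.** *Consider the sets that are both geodesic halfspaces and $k$-halfspaces, on graphs of radius at most $r$. If $k>r$, they are exactly the m-halfspaces. If $k\le r$, separation and ERM over them are NP-hard.*

## 5 Halfspace separation above two thirds of the diameter

This section shows that the diameter of $G_2$ in Theorem 7 is optimal up to an additive constant, unless NP has quasi-polynomial algorithms.

**Theorem 13 (Quasi-polynomial separation).** *If $\operatorname{diam}(G)\le\frac32k-6$, then separation by $k$-halfspaces takes time $n^{O(\log n)}$.*

A solution may have many interfaces. We show that $O(\log n)$ of them, together with $O(\log n)$ vertices, determine either a frame or the full list of interfaces.

By Proposition 3 we may assume $k\le\operatorname{diam}(G)$, and hence $k\ge12$. Put $h=\lfloor(k-3)/2\rfloor\ge4$. Then
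$$\operatorname{diam}(G)\le3h\qquad\text{and}\qquad k-1\ge2h+2.$$
Fix a separating $k$-halfspace $H$. Labels and interfaces refer to $H$.

The *depth* of a vertex is $\delta(v)=d(v,\mathrm{bd}(H))$, and $v$ is *deep* if $\delta(v)\ge h$. A vertex $v$ that is not deep has a unique nearest interface $W_v$. Vertices with opposite labels satisfy
$$d(u,v)\ge\delta(u)+\delta(v)+1.\tag{2}$$
In particular, deep vertices at distance at most $2h$ have the same label.

The *ring* of a set $W$ is $Y(W)=\{v:d(v,W)=h\}$. The ring of an interface consists of deep vertices. The diameter bound gives:

(R) if $d(v,W)\ge h$, then a shortest path from $W$ to $v$ meets $Y(W)$ within distance $2h$ of $v$.

Suppose no negative vertex is deep. Adjacent negative vertices then have the same nearest interface. So the edges leaving a component of $G[H^c]$ belong to one interface, and Lemma 10 applies. The same holds with the labels exchanged. We therefore assume that both sides have deep vertices. By (R) and (2), the ring of every interface then contains both labels.

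### 5.1 Covering one side

An interface $W$ *covers* a vertex $v$ if some $y\in Y(W)$ has the label of $v$ and satisfies $d(y,v)\le2h$. By (R), every interface covers every deep vertex. The next lemma handles the other vertices.

**Lemma 14.** *Let $u$ be positive and $v$ negative, and let neither be deep. Then $W_u$ covers $v$, or $W_v$ covers $u$.*

*Proof.* If $W_u=W_v$, take a negative vertex $y$ of the ring. Since $W_v\setminus H$ is a clique, $d(y,v)\le h+1+\delta(v)\le2h$.

Otherwise let $s=\delta(u)$, $s'=\delta(v)$, and $\sigma=\min\{s',h-s\}$. Let $z$ be the vertex of depth $\sigma$ on a shortest path from $W_v$ to $v$. It is negative, and $d(z,v)=s'-\sigma$.

Consider a shortest $(u,z)$-path. Along it, the distance to $W_u$ goes from below $h$ to above $h$, and the distance to $W_v$ does the reverse. So it contains vertices $y\in Y(W_u)$ and $y'\in Y(W_v)$.

If $y'$ is positive, then $d(y',z)\ge h+1$ by (2). Hence $d(u,y')<2h$, and $W_v$ covers $u$.

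If $y$ is negative, then $d(u,y)\ge s+h+1$ by (2), so
$$d(y,v)\le3h-(s+h+1)+s'-\sigma.$$
This is at most $2h$ for both possible values of $\sigma$. Hence $W_u$ covers $v$.

In the remaining case, $y$ and $y'$ are deep and have opposite labels. The path then has length at least
$$(h-s)+(2h+1)+(h-\sigma)\ge3h+1,$$
which exceeds the diameter. ∎

**Lemma 15.** *Some nonempty family of $O(\log n)$ interfaces covers all vertices of one side.*

*Proof.* Start with any interface; it covers all deep vertices. Suppose both sides have uncovered vertices, and consider all uncovered pairs $(u,v)$ with $u$ positive and $v$ negative. One alternative of Lemma 14 holds for at least half of these pairs. By averaging, some interface covers at least half of the uncovered vertices of one side. Add it and repeat. ∎

By symmetry, assume that the covered side is the negative one.

### 5.2 Groups of ring vertices

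To use the covering family we need the labels on its rings, and there may be too many to guess. For $\mathcal E\subseteq\mathcal W$, put $Y(\mathcal E)=\bigcup_{W\in\mathcal E}Y(W)$. Let $\Lambda(\mathcal E)$ be the parity system with the following constraints:

- (a) $x_u\ne x_v$ for distinct nonadjacent $u,v$ in the same $W\in\mathcal E$;
- (b) $x_u=x_v$ for each $W\in\mathcal E$ and each edge $uv$ inside $N_h[W]$ but not inside $W$;
- (c) $x_y=x_{y'}$ for $y,y'\in Y(\mathcal E)$ with $d(y,y')\le2h$.

Let $\mathcal E$ be a nonempty family of interfaces. Then $H$ satisfies $\Lambda(\mathcal E)$. A *group* is a maximal subset of $Y(\mathcal E)$ whose variables are forced to be equal. Groups are monochromatic; let $g^+$ and $g^-$ count the positive and negative ones. Adding an interface increases neither number, because by (R) and (c) every new ring vertex joins an existing group.

Start from the family of Lemma 15. While adding some interface reduces $g^+$ or $g^-$ to at most $\frac34$ of its value, add it. The final family $\mathcal E$ still has size $O(\log n)$. The algorithm guesses $\mathcal E\subseteq\mathcal W$ and computes $Y=Y(\mathcal E)$ and its groups.

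### 5.3 The case $\min\{g^+,g^-\}=1$

Here one side of $Y$ is a single group, so we can guess the set $Y^-$ of negative vertices of $Y$. We use it to construct a frame.

Let $U=N_{2h+1}[Y^-]$ and $G'=G[U]$. Since $\mathcal E$ covers the negative side, $U$ contains all negative vertices and their neighbors. For an interface $W$, let $P_W$ be the set of vertices joined to $W\cap H$ by a path of length at most $h$ in $G[U\cap H]$.

The sets $P_W$ are connected, and they are pairwise disjoint and nonadjacent because $k-1\ge2h+2$. Their union is $U\cap H$. Indeed, a shortest path from $Y^-$ to a positive vertex of $U$ stays in $U$, and by (2) at most $h$ edges follow its last cut edge.

In $G'$, two vertices of the same $P_W$ are at distance at most $2h+1$. Two vertices of distinct sets $P_W,P_{W'}$ are at distance at least $2h+4$, since a path between them uses a cut edge of each of $W$ and $W'$.

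Call the vertices of $T=\partial U\cup(A\cap U)$ *terminals*. They are positive, and every component of $G'$ contains one. If some $P_W$ has no terminal, all its outside neighbors are negative. Relabeling $P_W$ as negative then deletes the interface $W$ and leaves a separating $k$-halfspace. So we may assume that each *cluster* $T\cap P_W$ is nonempty. By the two distance bounds, the clusters can be computed from $G'$ and $T$.

Assign each vertex of $U$ to its nearest cluster in $G'$, breaking ties by a fixed order. Let $V_W$ be the set assigned to $T\cap P_W$. A vertex of $P_W\cup W$ is within $2h+2$ of this cluster and at least $2h+3$ from the others. Hence $P_W\cup W\subseteq V_W$. Also $V_W$ is connected, because shortest paths from its vertices to its cluster stay in $V_W$.

A nonterminal vertex of $\partial V_W$ has a neighbor in $U\setminus V_W$. It is therefore not in $P_W$, and so it is negative. Add these vertices to $B$, and add $\partial U\cup U^c$ to $A$. The sets $V_W$ now form a frame that $H$ fits, and Lemma 11 applies.

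### 5.4 The case $g^+,g^-\ge2$

Here we recover all interfaces. Say that $W\in\mathcal W$ *isolates* $y\in Y$ if $\Lambda(\mathcal E\cup\{W\})$ is satisfiable and forces $y$ to equal no vertex of $Y$ outside its group.

Suppose an interface isolates $j$ of the positive groups. Adding it to $\mathcal E$ leaves at most $j+(g^+-j)/2$ positive groups. By the choice of $\mathcal E$, this gives $j>g^+/2$. The same holds for the negative groups.

A *test* is a tuple $(y_1,y_2,y_3,y_4)$ of vertices from four distinct groups, with $y_1,y_2$ positive and $y_3,y_4$ negative. If the groups are chosen uniformly, a given interface isolates all four vertices with probability at least $1/16$. So there are $O(\log n)$ tests such that every interface isolates all vertices of one of them. The algorithm guesses these tests.

Call $W\in\mathcal W$ *good* if $d(W,Y)\ge h$ and $W$ isolates all vertices of one of the guessed tests. This can be checked in polynomial time, and all interfaces are good.

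**Lemma 16.** *Let $W$ be good. If $W$ meets an interface $W^*$, then $W^*\subseteq W$. If $W$ meets no interface, then $W\subseteq H$.*

*Proof.* Let $W$ isolate $y_1,\dots,y_4$. Let $a_i\in Y(W)$ lie on a shortest path $Q_i$ from $W$ to $y_i$. By (R) and (c), the system $\Lambda=\Lambda(\mathcal E\cup\{W\})$ forces $a_i$ to equal $y_i$. Hence it forces no two of the $a_i$ to be equal.

Suppose $W$ meets no interface. Being connected, it is monochromatic; assume for a contradiction that it is negative. If $a_1$ were negative, it would be covered by $\mathcal E$. Then (c) would force $y_1$ to equal a negative vertex of $Y$, contrary to isolation. So $a_1$ is positive, and so is $a_2$.

For $i=1,2$, let $v_iu_i$ be the first cut edge of $Q_i$, with $u_i$ positive. Then $d(W,v_i)\le h-1$ and $d(u_i,a_i)\le h-1$. Thus $d(v_1,v_2)\le2h$, the two edges belong to the same interface, and $u_1\simeq u_2$. It follows that $d(a_1,a_2)<2h$. Now (c) forces $a_1$ to equal $a_2$, a contradiction.

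Suppose next that $W$ meets $W^*$. Each vertex of either set is within distance 2 of the other set. A cut edge of another interface would give $Q_i$ length at least $(k-3)+1+h>3h$. So the cut edges of $Q_i$ belong to $W^*$ and are among its first two edges. Hence $a_i$ has the label of $y_i$.

The connected set $X=N_h[W]$ contains $W^*$ and meets no other interface. Thus $H\cap X$ is an m-halfspace of $G[X]$ with border $W^*$. It contains $a_1,a_2$ and avoids $a_3,a_4$.

Each component of the constraint graph of $\Lambda$ contains at most two of the $a_i$, and two in the same component take opposite values. These pairs, together with $a_1a_2$ and $a_3a_4$, form a union of two matchings, which is bipartite. By flipping components we obtain a solution of $\Lambda$ with $x_{a_1}\ne x_{a_2}$ and $x_{a_3}\ne x_{a_4}$.

By (a) and (b), this solution restricts to an m-halfspace of $G[X]$ with border contained in $W$. It crosses $H\cap X$, so Lemma 4(1) gives $W^*\subseteq W$. ∎

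Let $\mathcal G$ be the family of inclusion-minimal good sets. By Lemma 16, it contains every interface, and its other members are positive. Fix a negative test vertex $p$. For each $W\in\mathcal G$, compute a shortest path $Q$ from $W$ to $p$. We claim that $W$ is an interface if and only if $Q$ meets no other member of $\mathcal G$.

If $W$ is not an interface, then $Q$ starts at a positive vertex. So it has a cut edge and meets an interface. If $W$ is an interface, then $Q$ meets no other interface, because $p$ is deep and $(k-1)+h>3h$. Since $Q$ meets $W$ only in its first vertex, it has no cut edge. It is therefore negative and avoids all other members of $\mathcal G$.

We now know all interfaces, and Lemma 6 yields a separating $k$-halfspace. In every case the algorithm guesses $O(\log n)$ vertices and members of $\mathcal W$, and then runs in polynomial time. This proves Theorem 13. ∎

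## 6 Supervised learning

We now show that ERM stays hard well beyond the thresholds for separation.

**Theorem 17 (Complexity of ERM).**

1. *For every fixed $k\ge4$, ERM is NP-hard on graphs of radius at most $\lfloor k/2\rfloor+1$, and hence on graphs of diameter at most $k+2$.*
2. *ERM is W[1]-hard with parameter $\lceil n/k\rceil$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, it has no polynomial algorithm on instances with $k\ge n/g(n)$, for any computable, nondecreasing, unbounded $g$.*
3. *ERM takes time $n^{O(n/k)}$, and polynomial time if $k\ge2\operatorname{rad}(G)$ or $k>\operatorname{diam}(G)$.*

Call a set *scattered* if its vertices are at pairwise distances greater than $k$.

**Lemma 18.** *Let $A$ be a set of leaves whose neighbors are distinct and lie outside $A$. The minimum number of errors of a $k$-halfspace on $(A,A^c)$ is $|A|-\alpha$, where $\alpha$ is the largest size of a scattered subset of $A$.*

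*Proof.* A scattered subset of $A$ is trivially $k$-convex. Its complement is $k$-convex because leaves are not inner vertices of paths. This gives the upper bound.

Conversely, let $H\in\mathcal H_k(G)$, and let $J$ be the set of leaves in $A\cap H$ whose neighbor is negative. By $k$-convexity, $J$ is scattered. For each leaf in $A\setminus J$, the set $H$ errs on that leaf or on its neighbor. ∎

*Proof of Theorem 17.* For (1), we reduce from Independent Set on a graph $F$ without isolated vertices. If $k$ is odd, add a vertex $p$ adjacent to all of $V(F)$. If $k$ is even, subdivide every edge once and join $p$ to all subdividing vertices. Attach a pendant path of length $\lfloor(k-1)/2\rfloor$ to each vertex of $F$, and let $A$ be the set of their ends.

The vertex $p$ has eccentricity at most $\lfloor k/2\rfloor+1$. Two leaves of $A$ are at distance $k$ if their vertices are adjacent in $F$, and at a larger distance otherwise. Lemma 18 completes the reduction.

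For (2), we reduce from Multicolored Clique, which is W[1]-hard (Fellows et al., 2009). Let there be $t\ge2$ color classes, each identified with $[N]$. Create a variable for each class, ranging over its vertices. Create a variable for each pair of classes, ranging over the edges between them; we may assume there is at least one such edge.

A multicolored clique is an assignment in which the ends of each chosen edge equal the chosen vertices. An equality $a=b$ in $[N]$ is equivalent to
$$a+(N+1-b)\ge N+1\quad\text{and}\quad(N+1-a)+b\ge N+1.$$
We obtain $O(t^2)$ inequalities of the form $\varphi(x)+\psi(y)\ge N+1$, where $x,y$ are distinct variables and $\varphi,\psi$ take values in $[N]$.

Let $k>6N+4$. For each variable and each of its values $a$, create a vertex $s_a$ with a pendant leaf, and let $A$ be the set of these leaves. For each inequality, create two new *ports* $p_x,p_y$ and the following paths:

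- a *long* path of length $k-3N-2$ from $p_x$ to $p_y$;
- a *short* path of length $N+\varphi(a)$ from $p_x$ to $s_a$, for each value $a$ of $x$;
- a *short* path of length $N+\psi(b)$ from $p_y$ to $s_b$, for each value $b$ of $y$.

The graph is connected. Leaves of the same variable are at distance at most $4N+2\le k$. A route between leaves of different variables uses a long path, and has length greater than $k$ if it uses two. Without long paths, the shortest route from $s_a$ to a port is the direct one, since any other uses three short paths. So the shortest route between the leaves of $a$ and $b$ that uses only one given long path has length
$$k-N+\varphi(a)+\psi(b).$$
This exceeds $k$ exactly when the corresponding inequality holds.

Thus $\alpha$ equals the number of variables if and only if a multicolored clique exists. The graph has $O(t^2k)+\mathrm{poly}(N,t)$ vertices, and at least $k$. For every $k$ above a polynomial in $N$ and $t$, we therefore have $n/k\le Ct^2$ for a constant $C$. This proves W[1]-hardness. For the second statement, also choose $k$ so large that $g(k)\ge Ct^2$.

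For (3), try every family of at most $2n/k$ members of $\mathcal W$ with pairwise distances at least $k-1$. For each, minimize the error over the parity system of Lemma 6. The last claim follows from Proposition 3 and Lemma 1(2). ∎

## 7 Online learning of $k$-halfspaces

Our last lower bound needs no complexity assumption. We use the realizable mistake bound model of Littlestone (1988), and let $d$ be the VC-dimension of $\mathcal H_k(G)$.

**Theorem 19 (Mistake bounds).** *Every graph satisfies $|\mathcal H_k(G)|\le2^dn^{O(n/k)}$, so Halving makes at most $d+O(\frac nk\log n)$ mistakes. On the path with $n=2kq$ vertices, $d\le4q+1$, yet every deterministic learner can be forced to make $q\lfloor\log_2k\rfloor$ mistakes.*

*Proof.* As in Theorem 17(3), $\mathcal H_k(G)$ is the union of the solution sets of $n^{O(n/k)}$ parity systems. In a satisfiable system, a set with one vertex from each component is shattered. So each system has at most $2^d$ solutions.

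On a path, each interface is a single edge. The alternating labeling of a shattered set of size $d$ needs $d-1$ cut edges. Proposition 3 then gives $d\le4q+1$.

Choose $q$ windows of $k$ consecutive edges, with $k$ edges between successive windows. Label the first vertex positive and cut one edge in each window. Every such choice is a $k$-halfspace. The windows are independent threshold problems with $k$ hypotheses each, and bisection forces $\lfloor\log_2k\rfloor$ mistakes in each of them. ∎

When $k$ and $n/k$ both tend to infinity, $q\log k$ is not $O(d+\log n)$. The mistake bound of Bressan et al. (2025), like their ERM algorithm, thus extends to $k=\Omega(n)$ but not to any sublinear lower bound on $k$.
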